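# Optimal Inference on the Distribution of Individual Treatment Effects without a Selection Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on individual treatment effects (ITEs) and their distribution under rank invariance, with a binary endogenous treatment and a binary instrument. Existing methods are asymptotic. They require monotone selection, a strong first stage at every outcome rank, and a shape restriction on the ITEs. We drop all three requirements. We construct simultaneous confidence intervals for the ITEs of all sampled individuals and a uniform band for their distribution function, both valid at every sample size $n$. Our main theorem shows that they are nearly optimal at each data generating process separately, provided the first stage does not oscillate too often. No valid procedure using a small multiple of $n/\log^3n$ observations gives narrower intervals, apart from a nearly parametric additive term in the case of the band. When the first stage changes sign across ranks, the area of the band still shrinks at the rate $n^{-1/2}$, even if the instrument leaves the take-up rate unchanged. Each sign change is an overidentifying restriction that pins down the Brownian bridge in the limit distribution. We derive the resulting efficiency bound and an estimator that attains it.

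**Keywords:** Distribution of individual treatment effects, defiers, weak instruments, finite-sample inference, local optimality, semiparametric efficiency

**JEL classification:** C12, C14, C26

## 1 Introduction

An average effect does not say how many people a treatment helps or harms. Under rank invariance these shares can be recovered even when the treatment is endogenous. Vuong and Xu (2017, VX hereafter) identify each individual's treatment effect (ITE) from a binary instrument, and Feng, Vuong and Xu (2020) estimate it. Ma, Marmer and Yu (2023) study inference on the density of the ITE. Ma, Marmer and Yu (2025, MMY hereafter) obtain a Gaussian limit and bootstrap bands for its cumulative distribution function (CDF) and quantile function.

The theory of MMY uses three conditions beyond rank invariance and exogeneity. There are no defiers. Compliers are plentiful at every outcome rank. As a function of the rank, the ITE consists of finitely many strictly monotone pieces with a common range. The first condition fails when the instrument reallocates a fixed number of program places. The second fails when the instrument is weak in some part of the outcome distribution. The third fails when the effect is constant, and for most hump-shaped effects. In this paper, we ask what rank invariance and exogeneity deliver by themselves, and with what precision.

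Our first contribution is a procedure that needs none of the three conditions. Under rank invariance, the treated and the untreated can each be sorted by rank, and the only unknown is how the two lists interleave. In the correct interleaving, the instrument values appear in random order. We keep every interleaving that passes a multiscale test of randomness. This yields intervals for all $n$ ITEs and a band for their CDF, with guaranteed finite-sample coverage. They can be computed in polynomial time.

Our second and main contribution is to show that this procedure is essentially as precise as any valid procedure can be (Theorem 2). The comparison is made at the true data generating process (DGP), not at a worst case. The competitor may even be tailored to that DGP, as long as it remains valid over the model. The constants do not depend on the strength of the instrument or on the shape or smoothness of the ITEs. One procedure is therefore nearly optimal for strong, weak and irrelevant instruments, with or without defiers, and for constant and heterogeneous effects.

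Our third contribution describes what is attainable when the first stage changes sign across ranks. At a sign change, the rank condition of instrumental variable quantile regression (IVQR) fails. Nevertheless, the average length of our intervals is of order $n^{-1/2}$ (Theorem 3). The sign changes also make the model overidentified, although the treatment and the instrument are both binary. In the efficiency bound, the Brownian bridge of MMY is replaced by a bridge that vanishes at every sign change (Theorem 4). For a given absolute first stage, defiers can thus make estimation more precise.

The model is the binary case of Chernozhukov and Hansen (2005). VX already extend their identification argument to models without a selection equation, and our Proposition 1 is a version of that result. The IVQR estimators of Chernozhukov and Hansen (2006) and Wüthrich (2019) treat one quantile at a time and need a nonzero first stage there. Finite-sample inference by test inversion appears in Doksum and Sievers (1976), Rosenbaum (1999), Imbens and Rosenbaum (2005), and Chernozhukov, Hansen and Jansson (2009). Those papers do not establish optimality for the ITE distribution. Without endogeneity, the estimated share of positive effects is Galton's statistic, whose nonstandard limits are studied by del Barrio, Cuesta-Albertos and Matrán (2022). Du and Li (2026) and Liang (2026) consider ITE distributions without rank invariance under exogenous treatment.

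We borrow several tools. The scale-dependent thresholds follow Dümbgen and Spokoiny (2001). The use of monotone paths to match two curves follows Alt and Godau (1995). Our benchmark is the Hellinger modulus of Donoho and Liu (1991), localized at the true DGP in the spirit of Cai, Low and Xia (2013). The main new step is Lemma 3, which turns whatever the test fails to reject into an alternative that no test can reject.

Section 2 describes the model. Section 3 presents the procedure and its optimality. Section 4 gives rates and the efficiency bound. Proofs are in the Appendix.

**Notation.** We write $\mathbb 1(\cdot)$ for the indicator function, $\mathbb P_n$ for the sample average, and $\rightsquigarrow$ for convergence in distribution. The Hellinger distance is $d_H(P,P'):=\{\int(\sqrt{dP}-\sqrt{dP'})^2\}^{1/2}$. The positive constants $c$ and $C$ may change from line to line.

## 2 Model and identification of ITEs

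### 2.1 The model

Let $Y$ be the outcome, $D\in\{0,1\}$ the treatment and $Z\in\{0,1\}$ the instrument. As in MMY, the analysis is conditional on a value of any discrete covariates, which we suppress.

**Assumption 1 (DGP).**
(a) The potential outcomes are $q_0(U)$ and $q_1(U)$, and $Y=q_D(U)$, where the rank $U$ is uniform on $(0,1)$. Each $q_d$ is continuous and strictly increasing from $(0,1)$ onto a known open interval $\mathcal Y_d$, which may be $\mathbb R$.
(b) $Z$ is independent of $U$, and $\zeta:=\Pr[Z=1]\in(0,1)$.
(c) Both treatment states have positive probability on every interval of ranks.

**Assumption 2 (Sampling).** The observations $(Y_i,D_i,Z_i)$, $i=1,\dots,n$, are i.i.d., and $n\ge2$.

The dependence of $D$ on $(U,Z)$ is otherwise arbitrary. A *structure* $M$ consists of $(q_0,q_1)$ and the law of $(U,D,Z)$. Let $\mathcal M$ be the set of structures satisfying Assumption 1, let $P_M$ be the law of $(Y,D,Z)$ under $M$, and let $P$ be the true law. Define

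$$\pi_z(u):=\Pr[D=1\mid U=u,Z=z],\qquad \bar\pi:=\zeta\pi_1+(1-\zeta)\pi_0,$$

$$p:=\pi_1-\pi_0,\qquad \Pi(u):=\int_0^up(x)\,dx.$$

We call $p(u)$ the *first stage at rank $u$*. It plays the role of the share of compliers minus the share of defiers at that rank. The usual first stage is $\Pi(1)$.

**Example 1.** Let $\zeta=1/2$, $\pi_1(u)=1/4+u/2$ and $\pi_0(u)=3/4-u/2$. Both regimes treat half of the population, one favoring high ranks and the other low ranks. Here $p(u)=u-1/2$, and $D$ is independent of $Z$. The IVQR equations at the median are solved by $(q_0(x),q_1(1-x))$ for every $x\in(0,1)$.

### 2.2 ITEs and their identification

Let $\Delta(u):=q_1(u)-q_0(u)$. The ITE of individual $i$ is $\Delta_i:=\Delta(U_i)$, and its CDF is $F_\Delta$. Under a structure $M$, an individual observed with $(D,Y)=(d,y)$ has the ITE $\delta_M(d,y):=\Delta(q_d^{-1}(y))$. We write $F_M$ for the CDF of the ITE under $M$.

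**Proposition 1.** *Under Assumption 1, the function $\delta_M$ is identified if and only if there is no interval on which $p=0$ almost everywhere. The same condition is necessary and sufficient for the identification of $F_\Delta$.*

The results of the next section hold whether or not this condition is met.

## 3 Finite-sample inference

### 3.1 Constructing the intervals and the band

Let $Y_{d,\langle1\rangle}<\dots<Y_{d,\langle n_d\rangle}$ be the ordered outcomes of those with $D_i=d$. Put $Y_{d,\langle0\rangle}:=\inf\mathcal Y_d$ and $Y_{d,\langle n_d+1\rangle}:=\sup\mathcal Y_d$.

A *merge* is an ordering of all $n$ individuals that respects the order of the outcomes within each treatment group. Equivalently, it is a monotone lattice path from $(0,0)$ to $(n_0,n_1)$. Its $k$-th vertex counts the untreated and the treated among the first $k$ individuals. A *block* is a set of positions $\{(r-1)\ell+1,\dots,r\ell\}\subseteq\{1,\dots,n\}$, where $r$ is an integer and $\ell$ is a power of two.

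Fix $\alpha\in(0,1)$ and let $\bar Z:=\mathbb P_nZ$. A merge is *accepted* if, for every block of every length $\ell$,

$$\Big|\sum_{i\text{ placed in the block}}(Z_i-\bar Z)\Big|\le c_n(\ell):=\sqrt{\frac\ell2\log\frac{8n^2}{\alpha\ell^2}}.\tag{1}$$

**Algorithm 1 (Intervals for the ITEs and a band for their CDF).**

*Step 1:* Given a merge, an untreated individual $i$ who is preceded by $j$ treated individuals is assigned the interval $(Y_{1,\langle j\rangle}-Y_i,\ Y_{1,\langle j+1\rangle}-Y_i)$. A treated individual $i$ who is preceded by $j$ untreated individuals is assigned $(Y_i-Y_{0,\langle j+1\rangle},\ Y_i-Y_{0,\langle j\rangle})$.

*Step 2:* Let $\Delta_i^-$ be the smallest lower end point, and $\Delta_i^+$ the largest upper end point, over the accepted merges.

*Step 3:* With $e_n:=\sqrt{\log(4/\alpha)/(2n)}$, return the intervals $(\Delta_i^-,\Delta_i^+)$ and the band

$$F^-(v):=\frac1n\sum_{i=1}^n\mathbb 1(\Delta_i^+\le v)-e_n,\qquad F^+(v):=\frac1n\sum_{i=1}^n\mathbb 1(\Delta_i^-<v)+e_n.$$

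If no merge is accepted, the model is rejected. All intervals are then empty and are said to have length zero.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. With probability at least $1-\alpha$, we have $\Delta_i^-<\Delta_i<\Delta_i^+$ for all $i$, and $F^-(v)\le F_\Delta(v)\le F^+(v)$ for all $v\in\mathbb R$.*

**Remark 1.** Step 2 takes $O(n^3)$ operations. For each block, tabulate the pairs of initial and final vertices that can be joined while passing (1) on that block and on its sub-blocks. The table of a block of length $\ell$ is obtained from those of its two halves in $O(n\ell^2)$ operations. Chain the maximal blocks together, and then pass back down to mark the steps used by some accepted merge.

**Remark 2.** Inverting the band gives a band for the quantile function, and hence intervals for the median and the interquartile range. Subpopulations can be compared by dividing $\alpha$ among them. If only the rank similarity condition of Chernozhukov and Hansen (2005) holds, the rank of the realized outcome is still uniform and independent of $Z$. All our results then apply, with $\Delta_i$ read as the quantile effect at that rank.

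### 3.2 Optimality

Validity alone could be achieved with useless intervals. To judge their length, let

$$\mathcal B(\varepsilon):=\{M\in\mathcal M:\ d_H(P_M,P)\le\varepsilon\}.$$

For a parameter $\theta(M)$, let $\mathcal I(\theta;\varepsilon)$ be the interval from the infimum to the supremum of $\theta$ over $\mathcal B(\varepsilon)$. At $\varepsilon=0$ this is the convex hull of the identified set. At $\varepsilon$ of order $n^{-1/2}$ it spans the values that cannot be excluded even by a statistician who has guessed $P$.

Our only additional condition limits oscillation. Let $\psi_d(y):=\Pr[Z=1\mid Y=y,D=d]-\zeta$. At $y=q_d(u)$,

$$\psi_1=\frac{\zeta(1-\zeta)p(u)}{\bar\pi(u)},\qquad\psi_0=-\frac{\zeta(1-\zeta)p(u)}{1-\bar\pi(u)}.$$

**Assumption 3 (Limited oscillation).** For $d=0,1$, we have $\psi_d=w_d\chi_d$, where $1\le w_d\le R$, and $\mathcal Y_d$ can be partitioned into at most $m$ intervals on each of which $\chi_d$ is monotone.

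If $p$ is positive and bounded away from zero, as in the regular case considered by MMY, Assumption 3 holds with $m=1$ and constant $\chi_d$. It also allows $p$ to be arbitrarily small, to vanish on intervals, to jump, and to change sign. It does not restrict $\Delta(\cdot)$. Algorithm 1 uses neither $m$ nor $R$.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 3 hold, and let $\beta\in(0,1)$.*

*(i) There is a constant $C$, depending only on $(\alpha,\beta,R)$, such that the following holds for*

$$\varepsilon_n:=C\sqrt{\frac{m\log^3n}{n\,\zeta(1-\zeta)}}.$$

*With probability at least $1-\beta$, for all $i$ and all $v\in\mathbb R$,*

$$(\Delta_i^-,\Delta_i^+)\subseteq\mathcal I\big(M\mapsto\delta_M(D_i,Y_i);\varepsilon_n\big),$$

$$[F^-(v),F^+(v)]\subseteq\mathcal I\big(M\mapsto F_M(v);\varepsilon_n\big)+[-2\varepsilon_n,2\varepsilon_n].$$

*(ii) Consider any confidence interval for a parameter $\theta$ that uses $N$ observations and has coverage at least $1-\alpha$ under every $M\in\mathcal M$. For every $\varepsilon\geq0$, with probability at least $1-2\alpha-2\varepsilon\sqrt N$ under $P$, it is at least as long as $\mathcal I(\theta;\varepsilon)$.*

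Part (ii) is the usual two-point bound. The substance is in part (i). Together, they say that a competitor with $N\le(0.01/\varepsilon_n)^2$ observations cannot improve on our intervals, apart from the additive term for the CDF. This sample size is of order $n/(m\log^3n)$. The competitor needs only pointwise coverage, whereas ours is simultaneous.

The difficulty in the proof is as follows. An accepted merge makes the covariance between $Z$ and the imputed rank small on every interval of ranks. The Hellinger distance to the model instead depends on the integral of the squared density of this covariance, which can be large for an accepted merge. We show that the accepted merges have a nonrandom upper envelope with the same interval property. We then replace the envelope by a concave majorant on each of $O(m\log n)$ cells. This can only raise the imputed ITEs, and it leaves a squared density whose integral is $O(m\log^3n/n)$.

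**Remark 3.** We do not know the smallest possible power of $\log n$ in Theorem 2. The thresholds in (1) come from a union bound and are conservative. Our results concern coverage and rates, and we make no claim about numerical performance in small samples.

## 4 Asymptotic properties

### 4.1 Rates of convergence

We now fix the DGP and allow the first stage to cross zero.

**Assumption 4 (Turning points).**
(a) $q_0$ and $q_1$ extend to continuously differentiable functions on $[0,1]$, and $\pi_0$ and $\pi_1$ are continuous on $[0,1]$.
(b) On $[0,1]$, $p$ vanishes only at $J\ge0$ interior points $u_1<\dots<u_J$, and it changes sign at each of them. Moreover, $|p(u)|\ge c\rho(u)$, where $\rho(u):=\min_j|u-u_j|$, with $\rho:=1$ if $J=0$.

We call the $u_j$ *turning points*. Put $h_n:=(\log n/n)^{1/3}$, $\rho_n(u):=\max\{\rho(u),h_n\}$ and

$$r_n(u):=\sqrt{\frac{\log(e/\rho_n(u))}{n\,\rho_n(u)}}.$$

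**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $F_\Delta$ is identified, the width of the band tends to zero in probability at every continuity point of $F_\Delta$.*

*(ii) Under Assumption 4, $\max_i(\Delta_i^+-\Delta_i^-)/r_n(U_i)=O_p(1)$. Consequently, the average length of the $n$ intervals is $O_p(n^{-1/2})$, and so is the area of the band over any bounded interval.*

**Remark 4.** Part (ii) gives intervals of length $O_p(n^{-1/2})$ for the mean of any Lipschitz function of the ITE. In Example 1, with smooth $q_0$ and $q_1$, this includes the average treatment effect, although $D$ is independent of $Z$. By contrast, the pointwise IVQR standard error is proportional to $\sqrt{u(1-u)}/|p(u)|$, which is not integrable in that example.

When $J=0$, the quantile band has width $O_p(n^{-1/2})$ on compact subsets of $(0,1)$, whatever the shape of $\Delta(\cdot)$. This is because the ITE quantile function is the increasing rearrangement of a Lipschitz function, and so is Lipschitz.

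**Remark 5.** At a turning point our rate is $h_n$, and its exponent cannot be improved. Suppose that $|p|\le C\rho$, $0<\bar\pi(u_j)<1$ and $q_1'(u_j)>0$. Match the untreated rank $x$ with the treated rank $x+\max\{h-|x-u_j|,0\}/2$. By Lemma 1 below, this gives a structure within squared Hellinger distance $O(h^3)$ of $P$. Theorem 2(ii) then gives a lower bound of order $n^{-1/3}$ for the ITE at rank $u_j$.

### 4.2 Asymptotic Gaussianity and efficiency

Let $\widehat S_d(i)$ be the sum of $Z-\bar Z$ over the $i$ lowest outcomes in treatment group $d$. As functions of the rank, $\widehat S_1/n$ and $-\widehat S_0/n$ both estimate $\zeta(1-\zeta)\Pi$. The heights of their local extrema can be compared without knowing how the two groups are matched. The differences in height therefore measure pure sampling error, which the next estimator removes.

**Algorithm 2 (Efficient estimator of the CDF).**

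*Step 1:* For each $d$, choose $\widehat J_d$ and knots $0=i_{d,0}<\dots<i_{d,\widehat J_d+1}=n_d$ to maximize
$$\sum_j|\widehat S_d(i_{d,j+1})-\widehat S_d(i_{d,j})|-n^{3/4}\widehat J_d.$$
If $\widehat J_0\ne\widehat J_1$, use no interior knots.

*Step 2:* Let $k_j:=i_{0,j}+i_{1,j}$. Let $L(\cdot)$ interpolate linearly the values $\widehat S_0(i_{0,j})+\widehat S_1(i_{1,j})$ at the points $k_j$.

*Step 3:* For each integer $k\in(k_j,k_{j+1}]$, minimize $|\widehat S_0(i)+\widehat S_1(i')-L(k)|$ subject to $i+i'=k$, $i\in[i_{0,j},i_{0,j+1}]$ and $i'\in[i_{1,j},i_{1,j+1}]$. Put $\widehat\Delta_k:=Y_{1,\langle i'\rangle}-Y_{0,\langle i\rangle}$.

*Step 4:* Return $\widehat F(v):=n^{-1}\sum_{k=1}^n\mathbb 1(\widehat\Delta_k\le v)$.

Let $\mathcal R_v:=\{u\in[0,1]:\Delta(u)=v\}$. Call $v$ *regular* if $\mathcal R_v$ contains no end point, no turning point and no zero of $\Delta'$. Almost every $v$ is regular by Sard's theorem, and $\mathcal R_v$ is then finite. For $u\in\mathcal R_v$, define

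$$\omega(u):=\frac{(1-\bar\pi(u))q_1'(u)+\bar\pi(u)q_0'(u)}{p(u)\,|\Delta'(u)|}.$$

For a function $f$ on $[0,1]$, let $f^\circ$ be $f$ minus its linear interpolant at $0,u_1,\dots,u_J,1$. If $\mathbb B$ is a standard Brownian bridge, then $\mathbb B^\circ$ consists of independent bridges between consecutive turning points.

**Theorem 4.** *Suppose that Assumptions 1, 2 and 4 hold and that $v$ is regular. Then $\sqrt n(\widehat F(v)-F_\Delta(v))\rightsquigarrow\mathrm N(0,V_1+V_2)$, where*

$$V_1:=F_\Delta(v)(1-F_\Delta(v)),\qquad V_2:=\frac1{\zeta(1-\zeta)}\operatorname{Var}\Big[\sum_{u\in\mathcal R_v}\omega(u)\,\mathbb B^\circ(u)\Big].$$

*No estimator of $F_\Delta(v)$ that is regular in $\mathcal M$ has a smaller asymptotic variance.*

**Remark 6.** When $J=0$, this is the variance in Theorem 1 of MMY, so their estimator is efficient. When $J\ge1$, solving the IVQR equations one quantile at a time amounts to setting $L=0$ in Step 3. Even if the correct root is selected, this puts $\mathbb B$ in place of $\mathbb B^\circ$. Between consecutive turning points,

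$$\operatorname{Var}[\mathbb B^\circ(u)]=\frac{(u-u_j)(u_{j+1}-u)}{u_{j+1}-u_j}<u(1-u)=\operatorname{Var}[\mathbb B(u)].$$

The ratio of the two variances tends to zero as $u$ approaches a turning point.

## Appendix A. Paths and auxiliary lemmas

Let $\kappa_d:=\Pr[D=d]$ and $G_d(y):=\Pr[Y\le y,D=d]$. By Assumption 1, $G_d$ is a homeomorphism from the closure of $\mathcal Y_d$ in $[-\infty,\infty]$ onto $[0,\kappa_d]$. For $(a,b)\in[0,\kappa_0]\times[0,\kappa_1]$, the event

$$E(a,b):=\{D=0,\ G_0(Y)\le a\}\cup\{D=1,\ G_1(Y)\le b\}$$

has probability $a+b$. Regarding $\psi_d$ as a function of $G_d(y)$, define

$$S(a,b):=\mathrm E[(Z-\zeta)\mathbb 1_{E(a,b)}]=\int_0^a\psi_0+\int_0^b\psi_1.$$

The *ranks* of the point $(a,b)$ are $\xi_0:=q_0^{-1}(G_0^{-1}(a))$ and $\xi_1:=q_1^{-1}(G_1^{-1}(b))$. In these terms,

$$S(a,b)=\zeta(1-\zeta)\{\Pi(\xi_1)-\Pi(\xi_0)\}.\tag{2}$$

A *path* is a map $\gamma(t)=(a(t),b(t))$ from $[0,1]$ to the rectangle, with nondecreasing coordinates and $a(t)+b(t)=t$. Paths are Lipschitz and form a compact set in the uniform norm. A path is *strict* if both coordinates are strictly increasing. Its *energy* is

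$$\mathcal E(\gamma):=\int_0^1\{(S\circ\gamma)'(t)\}^2dt.$$

The *true path* is the one with $\xi_0=\xi_1$, and $S=0$ along it. We say that $\tilde\gamma$ lies *above* $\gamma$ if, for each point $(a,b)$ of $\gamma$, some point $(\tilde a,\tilde b)$ of $\tilde\gamma$ has $\tilde a\le a$ and $\tilde b\ge b$.

**Lemma 1.** *For every strict path $\gamma$, there is a structure $M_\gamma\in\mathcal M$ with outcome functions $G_0^{-1}\circ a$ and $G_1^{-1}\circ b$ such that*

$$d_H^2(P_{M_\gamma},P)\le\frac{\mathcal E(\gamma)}{\zeta(1-\zeta)}.$$

*Proof.* Define $T$ by $a(T)=G_0(Y)$ if $D=0$, and by $b(T)=G_1(Y)$ if $D=1$. Then $(D,Y)$ and $(D,T)$ determine each other. Under $P$, the variable $T$ is uniform and $\Pr[Z=1,T\le t]=\zeta t+S(\gamma(t))$.

Let $M_\gamma$ draw a uniform rank $T$ and an independent $Z\sim\text{Bernoulli}(\zeta)$. Let it then draw $D$ from a version of its conditional law given $(T,Z)$ under $P$. This gives

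$$\frac{dP}{dP_{M_\gamma}}=1+\frac{(Z-\zeta)(S\circ\gamma)'(T)}{\zeta(1-\zeta)}.$$

Assumption 1(c) holds for $M_\gamma$ by absolute continuity. The chi-squared divergence equals $\mathcal E(\gamma)/\{\zeta(1-\zeta)\}$, and it bounds $d_H^2$. ∎

We next attach two paths to each merge. Put $a_i:=G_0(Y_{0,\langle i\rangle})$ and $b_j:=G_1(Y_{1,\langle j\rangle})$. The *upper polygon* joins $(0,0)$, the points $(a_i,b_{j+1})$ for the successive vertices $(i,j)$ of the merge, and $(\kappa_0,\kappa_1)$. The *lower polygon* uses the points $(a_{i+1},b_j)$ instead.

Each upper end point in Step 1 of Algorithm 1 equals $G_1^{-1}(b)-G_0^{-1}(a)$ at a point $(a,b)$ of the upper polygon. At that point, the coordinate of the individual's own treatment state is $G_{D_i}(Y_i)$. The same holds for the lower end points and the lower polygon.

For $x\in[0,1]$, let

$$\mu_n(x):=\sqrt{\frac{x\log(e/x)}n}+\frac{\log n}n,$$

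and put $\mu_n(x):=\mu_n(1)$ for $x>1$. This function is nondecreasing and subadditive.

**Lemma 2.** *With probability at least $1-\beta/2$, both polygons of every accepted merge satisfy*

$$|S(\gamma(t'))-S(\gamma(t))|\le C\mu_n(t'-t)\quad\text{for all }t<t',\tag{3}$$

*where $C$ depends only on $(\alpha,\beta)$.*

*Proof.* We first show that, with probability at least $1-\beta/2$,

$$\big|(\mathbb P_n-P)\,g\,\mathbb 1(D=d,\ G_d(Y)\in I)\big|\le C\mu_n(|I|)\tag{4}$$

for $g\in\{1,Z\}$, $d\in\{0,1\}$ and all intervals $I\subseteq[0,1]$.

Apply Bernstein's inequality to each dyadic interval of length $x=2^{-j}\ge\log n/n$, with failure probability $c\beta4^{-j}$. A union bound gives deviations of at most $C\sqrt{x\log(e/x)/n}$ for all these intervals. A general interval is a union of at most two such intervals of each length and of two remnants. Each remnant lies in a dyadic interval of the smallest length, whose empirical and population masses are $O(\log n/n)$. Summing over the lengths proves (4). In particular, $|\bar Z-\zeta|\le Cn^{-1/2}$.

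Similarly, any $\ell$ consecutive positions form a union of at most two blocks of each length not exceeding $\ell$. For an accepted merge, the sum of $Z_i-\bar Z$ over them is therefore at most $C\sqrt{\ell\log(en/\ell)}$ in absolute value.

Now fix a polygon and $t<t'$. Let $A:=E(\gamma(t'))\setminus E(\gamma(t))$, so that $P(A)=x:=t'-t$. Apart from a bounded number of individuals, the observations in $A$ occupy consecutive positions of the merge. By (4), their number is at most $C(nx+\log n)$. Hence $|\mathbb P_n(Z-\bar Z)\mathbb 1_A|\le C\mu_n(x)$. Replacing $\bar Z$ by $\zeta$, and then $\mathbb P_n$ by $P$, changes this quantity by at most $C\mu_n(x)$. ∎

**Lemma 3.** *Suppose that Assumption 3 holds and $0<\lambda\le1$. Let $\gamma$ be a path such that*

$$|S(\gamma(t'))-S(\gamma(t))|\le\lambda\big(\sqrt{t'-t}+\lambda\big)\quad\text{for all }t<t'.\tag{5}$$

*Then some path $\tilde\gamma$ above $\gamma$ has $\mathcal E(\tilde\gamma)\le Cm\lambda^2\log^2(e/\lambda)$, where $C$ depends only on $R$. The same holds for some path below $\gamma$.*

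*Proof.* *Step 1: reduction to a piecewise affine function.* Split each interval of monotonicity of $\chi_d$ into the part where $|\chi_d|\le\lambda$ and the remaining parts where $2^{-k-1}<\pm\chi_d\le2^{-k}$, $k\ge0$. This partitions $[0,\kappa_d]$ into at most $K\le Cm\log(e/\lambda)$ intervals. We can then write

$$\psi_d=\sigma_d\tilde w_d+\nu_d,\qquad|\sigma_d|\le1,\quad1\le\tilde w_d\le2R,\quad|\nu_d|\le R\lambda,$$

with $\sigma_d$ constant on each interval. Take $(\sigma_d,\tilde w_d,\nu_d)=(0,1,\psi_d)$ on the first kind of interval and $(\pm2^{-k-1},\psi_d/\sigma_d,0)$ on the second.

Let $\bar S$ be defined like $S$, with $\sigma_d\tilde w_d$ in place of $\psi_d$. Along any path, the derivative of $S-\bar S$ is at most $R\lambda$ in absolute value. It thus suffices to bound the energy computed with $\bar S$.

Introduce the coordinates $\bar a:=\int_0^a\tilde w_0$ and $\bar b:=\int_0^b\tilde w_1$, and the time $s:=\bar a+\bar b\le2R$. Along any path, $1\le ds/dt\le2R$. Energy in the time $t$ is therefore at most $2R$ times energy in the time $s$. By (5), the increments of $\bar S$ along $\gamma$ are at most $C\lambda(\sqrt{s'-s}+\lambda)$. On each closed cell of the product partition,

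$$\bar S=\text{constant}+\sigma_0s+(\sigma_1-\sigma_0)\bar b.\tag{6}$$

*Step 2: straightening within cells.* Since $\gamma$ is monotone, its time range splits into at most $2K$ intervals on each of which it stays in one closed cell. On such an interval $[s_0,s_1]$, replace $\bar b(s)$ by its least concave majorant, and $\bar a(s)$ by $s$ minus that majorant.

The majorant has the same end values as $\bar b$, and its slopes lie in $[0,1]$. The result is thus a path $\tilde\gamma$ that lies above $\gamma$ and stays in the same cells.

Let $f(s)$ be the value of $\bar S$ along $\tilde\gamma$ on $[s_0,s_1]$. By (6), $f$ is either the least concave majorant or the greatest convex minorant of the values of $\bar S$ along $\gamma$. Consider the first case, since the second follows by changing sign. The function $f(s_0)+C\lambda(\sqrt{s-s_0}+\lambda)$ is a concave majorant of those values, so it dominates $f$. By concavity,

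$$f'(s)\le\frac{f(s)-f(s_0)}{s-s_0}\le\frac{C\lambda}{\sqrt{s-s_0}}\qquad\text{when }s-s_0\ge\lambda^2.$$

In the same way, $f'(s)\ge-C\lambda/\sqrt{s_1-s}$ when $s_1-s\ge\lambda^2$. Also, $|f'|\le1$ almost everywhere. It follows that

$$\int_{s_0}^{s_1}f'(s)^2ds\le\int_{s_0}^{s_1}\frac{C\lambda^2\,ds}{\max\{\lambda^2,\min(s-s_0,s_1-s)\}}\le C\lambda^2\log(e/\lambda).$$

Summing over at most $2K$ intervals proves the first claim. Exchanging the two coordinates proves the second. ∎

## Appendix B. Proofs of the main results

**Proof of Proposition 1.** Any structure generating $P$, with outcome functions $\tilde q_d$, gives a strict path $(G_0\circ\tilde q_0,G_1\circ\tilde q_1)$ along which $S=0$.

Along any path with $S=0$, equation (2) gives $\Pi(\xi_0(t))=\Pi(\xi_1(t))$. Equating total variations on $[0,t]$ gives $\int_0^{\xi_0(t)}|p|=\int_0^{\xi_1(t)}|p|$. Under the stated condition, this forces $\xi_0=\xi_1$. The true path is then the only path with $S=0$, so $\delta_M$ and $F_\Delta$ are identified.

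If $p=0$ almost everywhere on an interval, modify the true path there so that it remains strict and has $\xi_1>\xi_0$. Its energy is still zero, so Lemma 1 gives another structure generating $P$. Under that structure the ITE of every observation is weakly larger, and it is strictly larger with positive probability. Hence $F_\Delta$ changes. ∎

**Proof of Theorem 1.** Sorting by $U_i$ gives a merge, and its intervals in Step 1 contain the true ITEs. By Assumption 1(b), conditionally on $\bar Z$, this merge lists the instrument values in uniformly random order.

Hoeffding's (1963) inequality for sampling without replacement bounds the probability of violating (1) on a given block by $2\exp(-2c_n(\ell)^2/\ell)=\alpha\ell^2/(4n^2)$. There are at most $n/\ell$ blocks of length $\ell$. The true merge is therefore rejected with probability at most $\sum_\ell\alpha\ell/(4n)\le\alpha/2$.

By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with the constant of Massart (1990), the empirical CDF of the $\Delta_i$ is more than $e_n$ from $F_\Delta$ with probability at most $2\exp(-2ne_n^2)=\alpha/2$. Outside these two events, all the claims hold. ∎

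**Proof of Theorem 2.** *Part (i), Step 1: a nonrandom envelope.* Let $\lambda:=\min\{1,C_1\sqrt{\log n/n}\}$, and let $\mathfrak P$ be the set of paths satisfying (5). Every path satisfies (5) when $\lambda=1$. For a suitable $C_1=C_1(\alpha,\beta)$, inequality (3) therefore implies (5). On the event of Lemma 2, the polygons of all accepted merges thus belong to $\mathfrak P$.

The set $\mathfrak P$ is nonrandom and compact, and it contains the true path. Let $b^+(t):=\max_{\gamma\in\mathfrak P}b(t)$. Then $\gamma^+(t):=(t-b^+(t),b^+(t))$ is a path above every member of $\mathfrak P$.

For $t<t'$, take members of $\mathfrak P$ that attain the maximum at $t$ and at $t'$. By continuity they meet at some time in $[t,t']$. Apply (5) to the first before that time and to the second after it. This shows that $\gamma^+$ satisfies (5) with $\min\{1,2\lambda\}$ in place of $\lambda$. Lemma 3 now gives a nonrandom path $\tilde\gamma=(\tilde a,\tilde b)$, above all of $\mathfrak P$, with $\mathcal E(\tilde\gamma)\le Cm\log^3n/n$.

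*Step 2: approximation by structures.* For $\vartheta\in(0,1)$, the path $\gamma_\vartheta(t):=(1-\vartheta)\tilde\gamma(t)+\vartheta(\kappa_0t,\kappa_1t)$ is strict. We claim that $\mathcal E(\gamma_\vartheta)\to\mathcal E(\tilde\gamma)$ as $\vartheta\downarrow0$.

Write $\gamma_\vartheta=(a_\vartheta,b_\vartheta)$. Since $0\le a_\vartheta'\le1$, the linear maps $g\mapsto g(a_\vartheta)a_\vartheta'$ from $L^2[0,\kappa_0]$ to $L^2[0,1]$ have norm at most one. So does $g\mapsto g(\tilde a)\tilde a'$. The former converge to the latter at every continuous $g$, hence at every $g\in L^2$, and in particular at $\psi_0$. The second coordinate is treated in the same way, which proves the claim.

By Lemma 1, $M_\vartheta:=M_{\gamma_\vartheta}\in\mathcal B(\varepsilon_n)$ for all small $\vartheta$, provided the constant in $\varepsilon_n$ is large enough.

*Step 3: comparison with the intervals.* Define $\tilde\delta(d,y):=G_1^{-1}(b)-G_0^{-1}(a)$, where $(a,b)$ is the point of $\tilde\gamma$ whose coordinate for state $d$ equals $G_d(y)$. This point is unique except for countably many $y$, which almost surely do not occur in the sample. Wherever it is unique, $\delta_{M_\vartheta}(d,y)\to\tilde\delta(d,y)$ in $[-\infty,\infty]$.

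Since $\tilde\gamma$ lies above all the accepted polygons,

$$\Delta_i^+\le\tilde\delta(D_i,Y_i)\le\sup_{M\in\mathcal B(\varepsilon_n)}\delta_M(D_i,Y_i).$$

The function $\tilde\delta$ is nonrandom, so the DKW inequality applies to it. Outside an event of probability $\beta/4$, for all $v$,

$$F^-(v)\ge P(\tilde\delta\le v)-Cn^{-1/2}\ge\limsup_{\vartheta\downarrow0}P(\delta_{M_\vartheta}\le v)-Cn^{-1/2}.$$

The second inequality is Fatou's lemma. Total variation distance is at most $d_H$, so $P(\delta_{M_\vartheta}\le v)\ge F_{M_\vartheta}(v)-\varepsilon_n$. Enlarging the constant in $\varepsilon_n$ if necessary gives $F^-(v)\ge\inf_{M\in\mathcal B(\varepsilon_n)}F_M(v)-2\varepsilon_n$.

The bounds on $\Delta_i^-$ and $F^+$ follow from the lower envelope in the same way. For $F^+$, use $P(\tilde\delta<v)\le\liminf_{\vartheta\downarrow0}P(\delta_{M_\vartheta}\le v)$, which matches the strict inequality in its definition.

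*Part (ii).* For $M\in\mathcal B(\varepsilon)$, the total variation distance between $P_M^N$ and $P^N$ is at most $\varepsilon\sqrt N$. Under $P$, the interval thus covers $\theta(M)$ with probability at least $1-\alpha-\varepsilon\sqrt N$. Apply this to two structures, and let their parameter values approach the two ends of $\mathcal I(\theta;\varepsilon)$. ∎

**Proof of Theorem 3.** We work on the event of Lemma 2, with $\beta$ arbitrary. All statements are uniform over the polygons of accepted merges. Let $\xi_0(t)$ and $\xi_1(t)$ be the ranks along such a polygon.

*Part (i).* By (3), $\sup_t|S(\gamma(t))|\le Cn^{-1/2}$. The set of paths is compact, and only the true path has $S=0$. Therefore

$$\sup_t|\xi_1(t)-\xi_0(t)|\to0.\tag{7}$$

By the continuity of $q_0$ and $q_1$, the differences $\Delta_i^\pm-\Delta_i$ tend to zero uniformly over individuals whose ranks lie in any compact subset of $(0,1)$. Part (i) follows from the law of large numbers.

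*Part (ii).* An increment of $t$ is at most the sum of the corresponding increments of $\xi_0$ and $\xi_1$. By (2) and (3), the function $\Lambda:=\Pi(\xi_1)-\Pi(\xi_0)$ satisfies

$$|\Lambda(t')-\Lambda(t)|\le C\mu_n\big(|\xi_0(t')-\xi_0(t)|+|\xi_1(t')-\xi_1(t)|\big).\tag{8}$$

Since $\Lambda(0)=0$, we have $|\Lambda|\le Cn^{-1/2}$. Together with (7), this gives $|\xi_1-\xi_0|\le Cn^{-1/2}$ outside fixed neighborhoods of the turning points.

Fix a turning point $u_j$, and choose times $t_0,t_1$ with $\xi_d(t_d)=u_j$. Suppose that $t_1\le t_0$, the other case being symmetric. Between these times, $\xi_0$ moves from $u_j-x_0$ to $u_j$, and $\xi_1$ moves from $u_j$ to $u_j+x_1$. Both $x_0$ and $x_1$ are small by (7). Because $p$ changes sign at $u_j$, the two contributions to the increment of $\Lambda$ have the same sign. By (8),

$$c(x_0+x_1)^2\le\int_{u_j-x_0}^{u_j+x_1}|p|\le C\mu_n(x_0+x_1).$$

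Hence $x_0+x_1\le C_2h_n$ for a constant $C_2\ge1$, and $|\Lambda(t_0)|\le C\mu_n(h_n)$.

Now take a time $t$ at which the ranks are near $u_j$, and let $x:=\max_d|\xi_d(t)-u_j|$. If $x\le C_2h_n$, then $|\xi_1(t)-\xi_0(t)|\le2C_2h_n$, and $r_n$ is of order $h_n$ at both ranks.

Otherwise $t\notin[t_1,t_0]$, so both ranks lie weakly on the same side of $u_j$. Comparing $t$ with $t_0$ in (8) gives

$$c\,x\,|\xi_1(t)-\xi_0(t)|\le|\Lambda(t)|\le C\mu_n(x).$$

Thus $|\xi_1(t)-\xi_0(t)|\le C\sqrt{\log(e/x)/(nx)}$. This bound decreases in $x$, and $x\ge\rho_n(\xi_d(t))$ for both $d$.

In all cases, then, $|\xi_1-\xi_0|\le Cr_n(\xi_d)$ for $d=0,1$. Since $q_0$ and $q_1$ are Lipschitz, $|\Delta_i^\pm-\Delta_i|\le Cr_n(U_i)$.

Finally, $\mathrm E[r_n(U)]\le Cn^{-1/2}$, because $\sqrt{\log(e/x)/x}$ is integrable at zero. The area of the band over an interval $I$ is at most the average length of the intervals plus $2e_n|I|$. ∎

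**Proof of Theorem 4.** Define

$$E_n(u):=\mathbb P_n\mathbb 1(U\le u)-u,\qquad H_n(u):=\frac{\mathbb P_n(Z-\zeta)\{\mathbb 1(U\le u)-u\}}{\zeta(1-\zeta)},$$

and $A_{d,n}(\xi):=\mathbb P_n(Z-\bar Z)\mathbb 1(D=d,U\le\xi)$. The value $\widehat S_d(i)/n$ is $A_{d,n}$ evaluated at the rank of $Y_{d,\langle i\rangle}$. By Donsker's theorem, the process $\sqrt n\{A_{d,n}-(2d-1)\zeta(1-\zeta)\Pi\}$ is bounded in probability and asymptotically equicontinuous. Moreover, $A_{0,n}+A_{1,n}=\zeta(1-\zeta)H_n+o_p(n^{-1/2})$ uniformly.

*Step 1: the knots.* The sum of the absolute increments of $\Pi$ over a partition is at most $\int|p|$. Equality holds exactly when the partition contains all the turning points.

After dividing by $n$, sampling error changes the criterion with $J'$ knots by at most $(J'+1)O_p(n^{-1/2})$, uniformly over partitions. Each knot costs $n^{-1/4}$. Hence $\widehat J_d=J$ with probability tending to one, and the ranks of the knots converge to the turning points.

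Each knot is then an extremum of $A_{d,n}$ over a fixed neighborhood of $u_j$, of the same type as the extremum of $(2d-1)\Pi$ at $u_j$. By equicontinuity, the value of $A_{d,n}$ at the knot is $A_{d,n}(u_j)+o_p(n^{-1/2})$. Also, $k_j/n\to_pu_j$. Therefore, uniformly in $k$,

$$L(k)/n=\zeta(1-\zeta)(H_n-H_n^\circ)(k/n)+o_p(n^{-1/2}).\tag{9}$$

*Step 2: linearization.* Let $u=k/n$, and let $\xi_0,\xi_1$ be the ranks of the order statistics selected in Step 3 of Algorithm 2. The constraint $i+i'=k$ reads

$$\mathbb P_n\mathbb 1(D=0,U\le\xi_0)+\mathbb P_n\mathbb 1(D=1,U\le\xi_1)=u.\tag{10}$$

Uniformly in $k$, some admissible pair has ranks within $o_p(1)$ of $(u,u)$. The minimizer thus has $\Pi(\xi_1)-\Pi(\xi_0)=o_p(1)$. Its ranks lie within $o_p(1)$ of a common interval on which $\Pi$ is strictly monotone. It follows that $\xi_1-\xi_0=o_p(1)$, and by (10) both ranks are $u+o_p(1)$ uniformly.

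Restrict $u$ to a compact neighborhood of $\mathcal R_v$ that contains no end point or turning point. With probability tending to one, $\widehat S_0(i)+\widehat S_1(k-i)-L(k)$ takes both signs on the admissible range. It changes by at most one when $i$ does, so its smallest absolute value is at most one. Equicontinuity, (9) and (10) now give

$$(1-\bar\pi(u))(\xi_0-u)+\bar\pi(u)(\xi_1-u)=-E_n(u)+\text{remainder},$$

$$p(u)(\xi_1-\xi_0)=-H_n^\circ(u)+\text{remainder}.$$

The remainders are uniformly $o_p(n^{-1/2}+|\xi_0-u|+|\xi_1-u|)$. The system is nonsingular because $p(u)\ne0$. Solving it yields

$$\widehat\Delta_k-\Delta(u)=-\Delta'(u)E_n(u)-\frac{(1-\bar\pi(u))q_1'(u)+\bar\pi(u)q_0'(u)}{p(u)}H_n^\circ(u)+o_p(n^{-1/2}).\tag{11}$$

*Step 3: the CDF.* We use the rearrangement argument of Chernozhukov, Fernández-Val and Galichon (2010). By uniform consistency, the indicators $\mathbb 1(\widehat\Delta_k\le v)$ and $\mathbb 1(\Delta(k/n)\le v)$ differ only within $o_p(1)$ of a root $u^*\in\mathcal R_v$. There, the right side of (11) equals its value at $u^*$ up to $o_p(n^{-1/2})$. The contribution of that root to $\widehat F(v)-F_\Delta(v)$ is minus this value divided by $|\Delta'(u^*)|$, up to $o_p(n^{-1/2})$.

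Summing over the roots, and using $\sum_{u\in\mathcal R_v}\operatorname{sgn}(\Delta'(u))E_n(u)=(\mathbb P_n-P)\mathbb 1(\Delta(U)\le v)$, we obtain

$$\widehat F(v)-F_\Delta(v)=(\mathbb P_n-P)\mathbb 1(\Delta(U)\le v)+\sum_{u\in\mathcal R_v}\omega(u)H_n^\circ(u)+o_p(n^{-1/2}).\tag{12}$$

Write the leading terms as $\mathbb P_n\iota$. The two parts of $\iota$ are uncorrelated because $Z$ is independent of $U$, and their variances are $V_1$ and $V_2$. The central limit theorem gives the first claim.

*Step 4: efficiency.* Since $U=q_D^{-1}(Y)$, functions of $(U,D,Z)$ are functions of the observation. Let $\mathcal T$ be the set of $g\in L^2(P)$ with $\mathrm E[g\mid Z]=0$ that are orthogonal to

$$(Z-\zeta)\{\mathbb 1(U\le u_j)-u_j\},\qquad j=1,\dots,J.$$

We have $\iota\in\mathcal T$, because $\mathbb B^\circ(u)$ is uncorrelated with each $\mathbb B(u_j)$. Let $\mathcal T_0$ consist of the bounded members of $\mathcal T$ that vanish for $U$ near the turning points. Bounded functions that vanish near the turning points form a dense subspace of $L^2(P)$. Since $\mathcal T$ is closed and has finite codimension, $\mathcal T_0$ is dense in $\mathcal T$.

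For $g\in\mathcal T_0$ and small $|\eta|$, put $dP_\eta:=(1+\eta g)\,dP$. Compute $S$ under $P_\eta$ as a function of the original ranks $(\xi_0,\xi_1)$. The derivatives of its two components are unchanged near the turning points, and they keep their signs elsewhere. By orthogonality, $S$ still vanishes at each $(u_j,u_j)$, and it vanishes at $(0,0)$ and $(1,1)$.

On each square between consecutive such points, the zero set of $S$ is therefore the graph of an increasing homeomorphism. These graphs form a strict path of zero energy under $P_\eta$. The construction in Lemma 1, applied to $P_\eta$, shows that a structure in $\mathcal M$ generates $P_\eta$.

The ranks of that structure's quantiles solve the equations of Step 2 with $P_\eta$ in place of $\mathbb P_n$ and with $L=0$. The counterpart of $H_n$ vanishes at the turning points, so it equals the counterpart of $H_n^\circ$. Steps 2 and 3 apply with remainders $o(\eta)$. They show that $F_\Delta(v)$ changes by $\eta\,\mathrm E[\iota g]+o(\eta)$.

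Thus $\iota$ is a gradient that lies in the closure of the linear tangent set $\mathcal T_0$. By the convolution theorem (van der Vaart, 1998, Theorem 25.20), the limit law of any regular estimator has variance at least $\mathrm E[\iota^2]=V_1+V_2$. ∎

## References

Alt, H. and M. Godau (1995). Computing the Fréchet distance between two polygonal curves. *International Journal of Computational Geometry and Applications* 5, 75–91.

Cai, T. T., M. G. Low and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics* 41, 722–750.

Chernozhukov, V., I. Fernández-Val and A. Galichon (2010). Quantile and probability curves without crossing. *Econometrica* 78, 1093–1125.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. *Econometrica* 73, 245–261.

Chernozhukov, V. and C. Hansen (2006). Instrumental quantile regression inference for structural and treatment effect models. *Journal of Econometrics* 132, 491–525.

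Chernozhukov, V., C. Hansen and M. Jansson (2009). Finite sample inference for quantile regression models. *Journal of Econometrics* 152, 93–103.

del Barrio, E., J. A. Cuesta-Albertos and C. Matrán (2022). The complex behaviour of Galton rank-order statistic. *Bernoulli* 28, 2123–2150.

Doksum, K. A. and G. L. Sievers (1976). Plotting with confidence: Graphical comparisons of two populations. *Biometrika* 63, 421–434.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19, 633–667.

Du, J. and X. Li (2026). Sharp design-based inference for quantiles of individual treatment effects. arXiv:2611.00607.

Dümbgen, L. and V. G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics* 29, 124–152.

Feng, Q., Q. Vuong and H. Xu (2020). Estimation of heterogeneous individual treatment effects with endogenous treatments. *Journal of the American Statistical Association* 115, 231–240.

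Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Imbens, G. W. and P. R. Rosenbaum (2005). Robust, accurate confidence intervals with a weak instrument: Quarter of birth and education. *Journal of the Royal Statistical Society, Series A* 168, 109–126.

Liang, T. (2026). Nonparametric point identification of treatment effect distributions via rank stickiness. arXiv:2604.21548.

Ma, J., V. Marmer and Z. Yu (2023). Inference on individual treatment effects in nonseparable triangular models. *Journal of Econometrics* 235, 2133–2154.

Ma, J., V. Marmer and Z. Yu (2025). Inference on the distribution of individual treatment effects in nonseparable triangular models. arXiv:2509.15401.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

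Rosenbaum, P. R. (1999). Reduced sensitivity to hidden bias at upper quantiles in observational studies with dilated treatment effects. *Biometrics* 55, 560–564.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vuong, Q. and H. Xu (2017). Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. *Quantitative Economics* 8, 589–610.

Wüthrich, K. (2019). A closed-form estimator for quantile treatment effects with endogeneity. *Journal of Econometrics* 210, 219–235.
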